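# Antithetic Sampling Is Exponentially Accurate under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antithetic sampling correlates the samples of a Monte Carlo estimator while keeping their marginals and their equal weights. No single correlation structure gives a large gain on every integrand, so the sampler has to be adapted to the problem. We determine how much adaptation can achieve. Let $p$ be any distribution that satisfies a Poincaré inequality, and let $\mathcal F$ be a linear space of Lipschitz integrands with condition number $\kappa$. We construct $m$ antithetic samples that multiply the variance of every integrand in $\mathcal F$ by at most $Ce^{-cm/\kappa^2}$, and that of any other integrand by at most 3. The constants are universal. In particular they depend neither on the dimension of the sample space nor on that of $\mathcal F$. No convexity, smoothness or Gaussian reparameterization of $p$ is needed. The exponent is optimal up to a constant factor, and the Poincaré inequality is necessary for a dimension-free guarantee of this kind.

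## 1. Introduction

The average of $m$ independent samples estimates an expectation with variance of order $1/m$. This rate is slow, but it does not deteriorate with dimension, and for that reason Monte Carlo estimation is the default in Bayesian inference and stochastic optimization. Stratification and quasi-Monte Carlo improve the rate, but their gains usually fade as the dimension grows.

Antithetic sampling (Hammersley & Morton, 1956) changes only the dependence between the samples. Each sample is still an exact draw from the target, so the plain average remains unbiased for every integrand. Ren, Zhao & Ermon (2019) proved a no-free-lunch theorem for this method: against all integrands at once, it cannot beat sampling without replacement. They concluded that the dependence should be learned, and trained the covariance matrix of a jointly Gaussian batch.

This leaves open how much there is to gain. For one scalar integrand, samples can be arranged according to their function values. A gradient or a posterior mean, however, has many coordinates, often far more than there are samples, and all of them must be balanced by the same batch.

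In this paper we show that the possible gain is exponential in the batch size, in every dimension, whenever the target satisfies a Poincaré inequality. We also prove a matching lower bound. The batch consists of three blocks. Each block is an i.i.d. sample, and the blocks are coupled so that their errors cancel.

The main difficulty is the weakness of the assumption. A Poincaré inequality controls only mean squares. It provides neither a Lipschitz transport map from a Gaussian nor pointwise gradient bounds for a diffusion. Cancellation in all directions at once calls for control in operator norm. Our main technical result is that summing independent samples converts the first kind of control into the second, at the price of an exponentially small error.

## 2. Background

We estimate $\mathbb E_p[f(x)]$ by $\hat\mu_f=\frac1m\sum_{i=1}^m f(x_i)$. A joint distribution $q(x_{1:m})$ is *antithetic* for $p$ if each of its marginals equals $p$. We measure its performance by the variance ratio

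$$R_q(f)=\frac{\mathrm{Var}_q[\hat\mu_f]}{\mathrm{Var}_p[f]/m},$$

defined when $0<\mathrm{Var}_p[f]<\infty$. Independent sampling has ratio 1. The theorem of Ren et al. (2019) states that $\max_f R_q(f)\ge 1-1/(|\mathcal X|-1)$ when $m=2$ and $p$ is uniform on a finite set $\mathcal X$.

Throughout, $C$ and $c$ are positive universal constants whose values may change. We write $|\cdot|$ for the Euclidean norm of the entries of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm.

### 2.1. Earlier Guarantees

General antithetic constructions are given by Craiu & Meng (2005) and Casarin et al. (2021). Whether copies of a law can be coupled to have a constant sum is the problem of complete mixability (Wang & Wang, 2011). Most results concern one dimension or symmetric families; see Wang (2015, Section 2.5). Balanced sampling (Deville & Tillé, 2004) and kernel thinning (Dwivedi & Mackey, 2021) handle many integrands, with squared error of order about $1/m^2$.

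A centered Lipschitz image of a Gaussian vector is a sum of two dependent Gaussian vectors (Song, 2026, Lemma 2.4; see also Hua et al., 2026). Chaining these decompositions as in Liu et al. (2022) makes the errors telescope, and gives a dimension-free ratio of order $1/m$ for Gaussian $p$. Under a Poincaré inequality, the Wasserstein central limit theorem of Courtade et al. (2019) gives the same order on average over directions: couple two half batches to opposite Gaussian vectors. We know of no earlier bound that is dimension-free and faster than polynomial under a Poincaré inequality alone.

### 2.2. Limits of Gaussian Antithetics

The family of Ren et al. (2019) cannot in general improve on the Monte Carlo rate, however well it is trained. Below, $f$ is the integrand composed with the reparameterization.

**Proposition 1.** *Let $p=\mathcal N(0,I_d)$ and $f\in L^2(p)$, and suppose $H=\mathbb E[(xx^T-I)f(x)]\ne0$. Every jointly Gaussian antithetic distribution satisfies*

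$$\mathrm{Var}_q[\hat\mu_f]\ge\frac{(\operatorname{tr}H)^2}{2m\operatorname{rank}H}.$$

*Proof.* See Appendix C. □

For the rectifier $f(x)=\max(x_1,0)$ the bound is $1/(4\pi m)$. Farell (2026) computes the variance exactly for covariances of Kronecker form.

## 3. Three-Block Antithetics

We say that $p$ on $\mathbb R^d$ satisfies a *Poincaré inequality* with constant $C_P$ if

$$\mathrm{Var}_p[h]\le C_P\,\mathbb E_p|\nabla h|^2$$

for every bounded Lipschitz $h$, where $|\nabla h|$ is the local slope. The class contains all log-concave distributions. It is closed under products, Lipschitz maps and bounded perturbations of the log-density, and Lipschitz functions have exponential tails under its members (Bakry et al., 2014, Chapter 4). Its members can be multimodal or singular, and can have atoms.

**Definition 1.** *A finite-dimensional linear space $\mathcal F$ of Lipschitz functions has condition number at most $\kappa$ if*

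$$C_P\,\mathrm{Lip}(f)^2\le\kappa^2\,\mathrm{Var}_p[f]\qquad\text{for all } f\in\mathcal F.$$

**Definition 2.** *An antithetic distribution has $b$ blocks if its samples can be divided into $b$ fixed groups, each of which is i.i.d. on its own.*

**Theorem 1** (Exponential variance reduction)**.** *Let $p$ satisfy a Poincaré inequality, and let $\mathcal F$ have condition number at most $\kappa$. For every $m$ there is a three-block antithetic distribution $q(x_{1:m})$ such that:*

1. *$R_q(f)\le Ce^{-cm/\kappa^2}$ for every nonconstant $f\in\mathcal F$.*
2. *$R_q(f)\le 3$ for every nonconstant $f\in L^2(p)$.*

*Proof.* See Section 4 and Appendix B. □

Property 1 says that $O(\kappa^2\log(2/\varepsilon))$ samples reduce the variance by a factor $\varepsilon$ on all of $\mathcal F$, however large its dimension. Property 2 limits the loss when the sampler has been adapted to the wrong space.

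### 3.1. Optimality

**Theorem 2.**

1. *For every $\kappa\ge2$ there are a distribution $p$ and a function $f$, spanning a space of condition number $\kappa$, such that $R_q(f)\ge e^{-4m/\kappa^2}$ for every $m$ and every antithetic $q$.*
2. *If $f$ has a finite fourth moment and a nonzero third central moment, every two-block antithetic distribution has $R_q(f)\ge c_f/m$, where $c_f>0$ depends only on the law of $f$.*
3. *Let $\psi(t)\to0$ as $t\to\infty$. Suppose that for every product power $p^{\otimes j}$, every bounded Lipschitz $f$ of positive variance and every $m$, some antithetic $q$ has $R_q(f)\le\psi\big(m\,\mathrm{Var}[f]/\mathrm{Lip}(f)^2\big)$. Then $p$ satisfies a Poincaré inequality.*

*Proof.* See Appendix C. □

Thus the optimal worst-case ratio is $\exp(-\Theta(m/\kappa^2))$ once $m\ge C\kappa^2$. For small batches the ratio is at least $1-4m/\kappa^2$, so $\kappa^2$ takes the place of $|\mathcal X|$ in the no-free-lunch theorem. Part 3 and Theorem 1 together give a dichotomy. Either $p$ admits no dimension-free guarantee of the stated form, or it admits an exponential one.

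## 4. Constructing the Antithetic Distribution

Choose centered orthonormal functions $f_1,\dots,f_k$ that span $\mathcal F$ modulo constants, and let $X=(f_1(x),\dots,f_k(x))$. The map $x\mapsto X$ is $\kappa/\sqrt{C_P}$-Lipschitz. Let $\mathcal G$ be the class of smooth functions on $\mathbb R^k$ whose derivatives of every order have polynomial growth. The chain rule and a cutoff give

$$\mathbb EX=0,\qquad \mathbb EXX^T=I,\qquad \mathrm{Var}[g(X)]\le\kappa^2\,\mathbb E|\nabla g(X)|^2\quad(g\in\mathcal G).\tag{1}$$

In particular $\kappa\ge1$. We use only (1) and the exponential tails that it implies.

### 4.1. A Stein Kernel for One Block

A *Stein kernel* for a random vector $W$ is a random matrix $\tau$ such that $\mathbb E[Wg(W)]=\mathbb E[\tau\nabla g(W)]$ for all test functions $g$. The standard Gaussian has kernel $I$.

**Theorem 3.** *Let $X_1,\dots,X_n$ be i.i.d. and satisfy (1), and let $W=n^{-1/2}\sum_iX_i$. There is a random matrix $\tau=\tau(X_1,\dots,X_n)$ with $\|\tau-I\|\le1/4$ such that, for all $g\in\mathcal G$,*

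$$\big|\mathbb E[Wg(W)]-\mathbb E[\tau\nabla g(W)]\big|\le Ce^{-cn/\kappa^2}\big(\|g(W)\|_2+\|\nabla g(W)\|_2\big).$$

*Proof.* See Appendix A. □

Courtade et al. (2019) construct an exact kernel with $\mathbb E|\tau-I|^2\le k(\kappa^2-1)/n$. That bound allows a fraction of order $\kappa^2/n$ of the singular values of $\tau-I$ to be large, so truncation would cost a polynomial error. Fathi (2021) obtains faster Gaussian approximation by iterating the Poincaré inequality when higher moments match those of a Gaussian. Theorem 3 assumes no such matching.

We build the kernel from a power series. Let $K(\theta)=\log\mathbb Ee^{\theta\cdot X}$. Against a polynomial of $\sum_iX_i$, multiplication by $X_1$ acts as the differential operator $\nabla K(\nabla)$. We write $y=\nabla K(\theta)$ in the form $y=Q(y)\theta$, and replace each occurrence of $y$ in the series $Q$ by an average of a separate group of samples. Two estimates make this work. The Poincaré inequality bounds every matrix flattening of every cumulant of $X$ (Lemma 1). It also transfers the resulting identity from polynomials to all test functions (Lemma 4).

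### 4.2. Cancelling the Noise

A law with a positive definite Stein kernel $A$ is stationary for the diffusion $dT=-T\,dt+\sqrt{2A(T)}\,dB$; see Fathi & Mikulincer (2022). We run one such diffusion for the sum of each block. As in Nüsken & Pavliotis (2018) and Bras & Pagès (2023), we let the correlation of the noises depend on the current state.

Let $A_1,A_2,A_3$ be symmetric with $\|A_i-nI\|\le3n/8$. Define a block matrix $\Gamma$ by

$$\Gamma_{ii}=A_i,\qquad\Gamma_{ij}=\tfrac12(A_l-A_i-A_j),\qquad\{i,j,l\}=\{1,2,3\}.\tag{2}$$

For $z=(z_1,z_2,z_3)$,

$$z^T\Gamma z=\sum_{i=1}^3(z_i-z_j)^TA_i(z_i-z_l)\ \ge\ \Big(\frac n2-\frac{3n}8\Big)\sum_{i<j}|z_i-z_j|^2.\tag{3}$$

So $\Gamma$ is a covariance matrix, and its kernel is exactly $\{z_1=z_2=z_3\}$. Three noises with joint covariance $\Gamma$ have the required marginals and sum to zero. Only the drift then acts on the total of the three blocks, and it contracts the total to the size of the error in Theorem 3.

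## 5. Applications

### 5.1. Learned Feature Spaces

Let $\Pi$ be the $L^2(p)$ projection onto $\mathcal F$ and the constants. Applying Theorem 1 to $\Pi f$ and to $f-\Pi f$ gives

$$m\,\mathrm{Var}_q[\hat\mu_f]\le6\,\mathrm{Var}_p[f-\Pi f]+Ce^{-cm/\kappa^2}\,\mathrm{Var}_p[f]\qquad(f\in L^2(p)).$$

Up to a constant and the exponential term, the plain average does as well as the best control variate in $\mathcal F$. The sampler depends on $\mathcal F$ and not on $f$. One sampler therefore serves any sequence of integrands that stays close to $\mathcal F$, which is the amortized setting of Ren et al. (2019).

### 5.2. Gradient Estimation

Let $f:\mathbb R^d\to\mathbb R^k$ be $L$-Lipschitz, with covariance eigenvalues $\lambda_j$. Fix $\lambda>0$, and let $\mathcal F$ be spanned by the principal components with $\lambda_j\ge\lambda$. Then $\kappa^2\le C_PL^2/\lambda$, and the training objective of Ren et al. (2019) satisfies

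$$m\operatorname{tr}\mathrm{Cov}_q[\hat\mu_f]\le Ce^{-cm\lambda/(C_PL^2)}\sum_{\lambda_j\ge\lambda}\lambda_j+3\sum_{\lambda_j<\lambda}\lambda_j.$$

If every $\lambda_j\ge\lambda$, the whole covariance matrix shrinks by the exponential factor in the positive semidefinite order. Taking $f(x)=x$ covers the mean of any posterior with a spectral gap and a nonsingular covariance.

## 6. Conclusion

We determined, up to constants in the exponent, the worst-case power of adaptive antithetic sampling under a Poincaré inequality. The optimal variance ratio decays exponentially in $m/\kappa^2$ and does not depend on dimension.

This is a result about what antithetic distributions can achieve, and it does not give an efficient algorithm. The construction uses high-order cumulants and samples each block conditionally on its smoothed sum. Our constant $c$ is also very small. Whether the kernel in (2) can be learned cheaply enough to realize part of the gain remains open.

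## References

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bras, P. and Pagès, G. Policy gradient optimal correlation search for variance reduction in Monte Carlo simulation and maximum optimal transport. arXiv:2307.12703, 2023.

Buchholz, A. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 319, 2001.

Casarin, R., Craiu, R. V., Frattarolo, L., and Robert, C. P. Living on the edge: An unified approach to antithetic sampling. arXiv:2110.15124, 2021.

Courtade, T. A., Fathi, M., and Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55, 2019.

Craiu, R. V. and Meng, X.-L. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.*, 33, 2005.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

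Dwivedi, R. and Mackey, L. Kernel thinning. In *COLT*, 2021.

Farell, R. How should parallel Langevin chains share noise? arXiv:2611.19784, 2026.

Fathi, M. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 256, 2021.

Fathi, M. and Mikulincer, D. Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. *Ann. Sc. Norm. Super. Pisa*, 23, 2022.

Gozlan, N., Roberto, C., and Samson, P.-M. From dimension free concentration to the Poincaré inequality. *Calc. Var. Partial Differential Equations*, 52, 2015.

Haagerup, U. and Pisier, G. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 71, 1993.

Hammersley, J. and Morton, K. A new Monte Carlo technique: Antithetic variates. *Proc. Cambridge Philos. Soc.*, 52, 1956.

Hua, D. M., Song, A., and Tudose, S. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

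Liu, Y. P., Sah, A., and Sawhney, M. A Gaussian fixed point random walk. In *ITCS*, 2022.

Nüsken, N. and Pavliotis, G. A. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. arXiv:1806.11026, 2018.

Ren, H., Zhao, S., and Ermon, S. Adaptive antithetic sampling for variance reduction. In *ICML*, 2019.

Song, A. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.

Trevisan, D. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21, 2016.

Wang, B. and Wang, R. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 102, 2011.

Wang, R. Current open questions in complete mixability. *Probab. Surv.*, 12, 2015.

## A. Proof of Theorem 3

Put

$$S=X_1+\dots+X_n,\qquad N=\Big\lfloor\frac n{10^6\kappa^2}\Big\rfloor,\qquad\rho=\sqrt{N/n},$$

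so that $\kappa\rho\le10^{-3}$. If $N<2$, the theorem holds with $\tau=I$ by Cauchy–Schwarz. Assume $N\ge2$.

### A.1. Cumulants

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty sets, the rows and the columns. Let $\|T\|_{\rm fl}$ be the largest operator norm of a flattening of $T$. Square brackets denote contraction.

If $T\cdot T'$ is the contraction along one index of two tensors of order at least two, then

$$\|T\cdot T'\|_{\rm fl}\le\|T\|_{\rm fl}\|T'\|_{\rm fl}.\tag{4}$$

To see this, fix a flattening of $T\cdot T'$. After exchanging the two tensors if necessary, $T$ carries a row index and $T'$ carries a column index. Treat the contracted index as a column of $T$ and a row of $T'$. The flattening is then the matrix product $(T\otimes I)(I\otimes T')$.

Define the symmetric cumulant tensors $K_r$ and the symmetric Appell polynomials $P_r^{(n)}$ by

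$$K(\theta)=\sum_{r\ge2}\frac{\langle K_r,\theta^{\otimes r}\rangle}{r!},\qquad e^{\theta\cdot x-nK(\theta)}=\sum_{r\ge0}\langle P^{(n)}_r(x),\theta^{\otimes r}\rangle.$$

For $r\ge1$ and symmetric $T$, comparing coefficients gives

$$\mathbb EP^{(n)}_r(S)=0,\qquad\partial_i\langle P^{(n)}_r,T\rangle=\langle P^{(n)}_{r-1},T[e_i]\rangle.\tag{5}$$

**Lemma 1.** *For $r\ge2$, $\|K_r\|_{\rm fl}\le(r-1)!\,\kappa^{r-2}$. For $r\ge0$, $\|\langle P^{(n)}_r(S),T\rangle\|_2\le e^{2N}\rho^{-r}|T|$.*

*Proof.* Write $P_r=P_r^{(1)}$. Since $P_1(x)=x$, induction using (1) and (5) gives $\|\langle P_r(X),T\rangle\|_2\le\kappa^{r-1}|T|$ for $r\ge1$. Hence the $k^a\times k^b$ matrix $G_{a,b}=\mathbb E[P_a(X)\otimes P_b(X)]$ has norm at most $\kappa^{a+b-2}$. Moreover,

$$e^{K(s+t)-K(s)-K(t)}=1+G(s,t),\qquad G(s,t)=\sum_{a,b\ge1}\langle G_{a,b},s^{\otimes a}\otimes t^{\otimes b}\rangle.$$

Multiplying such series amounts to taking tensor products of the coefficient matrices and compressing to symmetric tensors on both sides. The operator norms of the coefficients are therefore submultiplicative.

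The $(a,b)$ coefficient of $\log(1+G)$ is $K_{a+b}/(a!\,b!)$. Expanding the logarithm gives

$$\frac{\|K_{a+b}\|}{a!\,b!}\le\sum_{l\ge1}\frac1l\binom{a-1}{l-1}\binom{b-1}{l-1}\kappa^{a+b-2l}\le\kappa^{a+b-2}\,\frac{(a+b-1)!}{a!\,b!},$$

by $\kappa\ge1$ and Vandermonde's identity. Since $K_{a+b}$ is symmetric, this covers all of its flattenings.

Next, $\mathbb E[P_r^{(n)}(S)\otimes P_r^{(n)}(S)]$ is the $(r,r)$ coefficient of $(1+G)^n$. Evaluating the scalar majorant at $s=t=\rho$ bounds its norm by

$$\rho^{-2r}\Big(1+\frac{\rho^2}{(1-\kappa\rho)^2}\Big)^n\le\rho^{-2r}e^{4N}.\qquad\square$$

### A.2. The Identity for Polynomials

The series $y=\nabla K(\theta)=\theta+\sum_{l\ge2}K_{l+1}[\theta^{\otimes l}]/l!$ has a formal inverse $\theta(y)$.

**Lemma 2.** *There are formal expansions $\theta(y)=\sum_{r\ge1}\Theta_r[y^{\otimes r}]$ and $Q(y)=\sum_{r\ge0}Q_r[y^{\otimes r}]$, with $Q$ matrix-valued and $Q_0=I$, such that*

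$$y=Q(y)\,\theta(y),\qquad\sum_{r\ge1}\|\Theta_r\|_{\rm fl}\,\rho^r\le\tfrac32\rho,\qquad\|Q_r\|_{\rm fl}\le(6\kappa)^r.$$

*Proof.* Define the $\Theta_r$ recursively by substitution in $\theta=y-\sum_{l\ge2}K_{l+1}[\theta^{\otimes l}]/l!$. Let $z_R=\kappa\sum_{r\le R}\|\Theta_r\|_{\rm fl}(6\kappa)^{-r}$. By (4) and Lemma 1,

$$z_1=\tfrac16,\qquad z_{R+1}\le\tfrac16+\sum_{l\ge2}z_R^l.$$

By induction $z_R\le1/4$ for all $R$. Since $6\kappa\rho\le1$, the bound on the $\Theta_r$ follows.

Put $Q(y)=\sum_{l\ge0}K_{l+2}[\theta(y)^{\otimes l}]/(l+1)!$. Then $Q(y)\theta(y)=y$. In the same way, $\sum_{r\ge1}\|Q_r\|_{\rm fl}(6\kappa)^{-r}\le\sum_{l\ge1}4^{-l}<1$. □

For a scalar or vector function $g$, define

$$Y_r(g)=\mathbb E[X_1\otimes\dots\otimes X_r\otimes g(S)].$$

This tensor is symmetric in its first $r$ indices. It is unchanged if $X_1,\dots,X_r$ are replaced by any $r$ distinct summands. The entries of $X_{j_1}\otimes\dots\otimes X_{j_r}$, over all $j_1<\dots<j_r$, are orthonormal. Bessel's inequality therefore gives

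$$|Y_r(g)|^2\le\binom nr^{-1}\|g(S)\|_2^2\le\rho^{2r}\|g(S)\|_2^2\qquad(r\le N).\tag{6}$$

**Lemma 3.** *For every $g\in\mathcal G$ there is a polynomial $P$ of degree less than $N$ such that $Y_r(P)=Y_r(g)$ for all $r<N$, and*

$$\|P(S)\|_2\le2\cdot12^N\|g(S)\|_2,\qquad\|\nabla P(S)\|_2\le2\cdot12^N\rho\,\|g(S)\|_2,$$

$$Y_1(P)=\sum_{r<N}Q_r[Y_r(\nabla P)].\tag{7}$$

*Proof.* Work with power series in $\theta$ modulo terms of degree at least $N$. The monomials in $\theta$ of degree less than $N$ form a basis of this space, and so do the monomials in $y=\nabla K(\theta)$.

A polynomial $P$ of degree less than $N$ defines a linear functional $\Lambda_P(F)=\mathbb E[(F(\nabla)P)(S)]$. Comparing coefficients in

$$\mathbb E[X_1\otimes\dots\otimes X_r\,e^{\theta\cdot S}]=\nabla K(\theta)^{\otimes r}\,\mathbb Ee^{\theta\cdot S}$$

shows that $\Lambda_P(y^{\otimes r})=Y_r(P)$. Hence also $\Lambda_P(y^{\otimes r}\otimes\theta)=Y_r(\nabla P)$. Applying $\Lambda_P$ to $y=Q(y)\theta$ proves (7) for every such $P$.

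Now let $\Lambda$ be the functional with $\Lambda(y^{\otimes r})=Y_r(g)$ for $r<N$. Set

$$D_r=\Lambda(\theta^{\otimes r}),\qquad P=\sum_{r<N}\langle P_r^{(n)},D_r\rangle.$$

By (5), $\mathbb E\nabla^rP(S)=D_r$. Thus $\Lambda_P=\Lambda$, and so $Y_r(P)=Y_r(g)$.

Expanding $\theta(y)^{\otimes r}$ writes $D_r$ as a sum of terms $(\Theta_{l_1}\otimes\dots\otimes\Theta_{l_r})[Y_{l_1+\dots+l_r}(g)]$ with $l_1+\dots+l_r<N$. By (6) and Lemma 2, $|D_r|\le(3\rho/2)^r\|g(S)\|_2$. The two norm bounds now follow from Lemma 1 and (5), because $\frac32e^2<12$. □

### A.3. From Polynomials to All Test Functions

**Lemma 4.** *If $h\in\mathcal G$ and $Y_r(h)=0$ for all $r<N$, then*

$$\sum_{r<N}(6\kappa)^r|Y_r(\nabla h)|\le7\rho(17\kappa\rho)^{N-1}\|h(S)\|_2+3e^{-n/(40\kappa^2)}\|\nabla h(S)\|_2.$$

*Proof.* **One summand.** For $\varphi\in\mathcal G$, let $a=\mathbb E\nabla\varphi(X)$ and $w=\mathbb E[X\varphi(X)]$. Applying (1) to $\varphi(x)-a\cdot x$ gives

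$$\big(\mathrm{Var}[\varphi(X)]-|w|^2\big)+|w-a|^2\le\kappa^2\big(\mathbb E|\nabla\varphi(X)|^2-|a|^2\big).\tag{8}$$

Both terms on the left are nonnegative, the first by Bessel's inequality. Summing over entries extends (8) to tensor-valued $\varphi$.

**Two recursions.** Let $J=\lfloor n/2\rfloor$. For $r\le N$ and $j\le J$, define

$$h_{r,j}(s)=\mathbb E[X_1\otimes\dots\otimes X_r\,h(s+X_1+\dots+X_{n-j})].$$

With $S'_j$ a sum of $j$ independent copies of $X$, put

$$u_{r,j}=\mathbb E|h_{r,j}(S'_j)|^2,\qquad v_{r,j}=\mathbb E|\nabla h_{r,j}(S'_j)|^2.$$

For $r<N$ we have $u_{r,0}=0$ and $v_{r,0}=|Y_r(\nabla h)|^2$. The argument for (6), with $n-j\ge n/2$ summands, gives

$$u_{r,j}\le(2\rho^2)^r\|h(S)\|_2^2,\qquad v_{r,j}\le(2\rho^2)^r\|\nabla h(S)\|_2^2.\tag{9}$$

For $r<N$ and $j<J$, apply (8) to $\varphi(x)=h_{r,j+1}(s+x)$. Here $\mathbb E\varphi(X)=h_{r,j}(s)$, $a=\nabla h_{r,j}(s)$ and $w=h_{r+1,j}(s)$. Average over $s=S'_j$, and use $|a|^2\le2|w|^2+2|w-a|^2$ for the second line:

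$$u_{r,j+1}-u_{r,j}\le u_{r+1,j}+\kappa^2(v_{r,j+1}-v_{r,j}),\tag{10}$$

$$v_{r,j}\le2u_{r+1,j}+2\kappa^2(v_{r,j+1}-v_{r,j}).\tag{11}$$

**Summation.** Let $\beta=1/(4\kappa^2)$ and $\omega=1/(1+\beta)$. Every sequence $(z_j)$ satisfies

$$\sum_{j<J}\omega^j(z_{j+1}-z_j)=\beta\sum_{j<J}\omega^jz_j+\omega^{J-1}z_J-(1+\beta)z_0.$$

Define

$$U_r=\sum_{j<J}\omega^ju_{r,j},\qquad V_r=\sum_{j<J}\omega^jv_{r,j},\qquad E_r=\omega^{J-1}v_{r,J},\qquad F_r=\frac{U_{r+1}}{\kappa^2}+E_r.$$

Summing (11) with weights $\omega^j$ gives

$$\tfrac14V_r+\kappa^2v_{r,0}\le\kappa^2F_r.$$

Summing (10) and using $u_{r,0}=0$ then gives

$$\beta U_r\le\kappa^2F_r+\tfrac14V_r\le2\kappa^2F_r.$$

Consequently $v_{r,0}\le F_r$ for $r<N$, and $F_{r-1}\le8\kappa^2F_r+E_{r-1}$ for $1\le r<N$. Iterate the second inequality with $8\kappa^2$ enlarged to $(12\kappa)^2$:

$$(12\kappa)^{2r}v_{r,0}\le(12\kappa)^{2(N-1)}\frac{U_N}{\kappa^2}+\sum_{l<N}(12\kappa)^{2l}E_l.$$

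We have $\sum_j\omega^j\le5\kappa^2$, $\omega^{J-1}\le e^{-n/(20\kappa^2)}$ and $288\kappa^2\rho^2\le1/2$. By (9), the right side is at most

$$10\rho^2(288\kappa^2\rho^2)^{N-1}\|h(S)\|_2^2+2e^{-n/(20\kappa^2)}\|\nabla h(S)\|_2^2.$$

Take square roots, multiply by $2^{-r}$ and sum over $r$. □

### A.4. Control in Operator Norm

Bounding a matrix polynomial by the flattenings of its coefficients goes back to Haagerup & Pisier (1993). Our treatment of each partition adapts the estimate of Buchholz (2001) for pairings.

**Lemma 5.** *For $1\le r<N$ there are random matrices $M_r',M_r''$, depending on $X_1,\dots,X_n$, such that for all $g\in\mathcal G$,*

$$\mathbb E[(M_r'+M_r'')\nabla g(S)]=Q_r[Y_r(\nabla g)],\qquad\|M_r'\|\le5^{-r},\qquad\mathbb E[M_r''M_r''^{T}]\preceq5^{-2r}e^{-2N}I.$$

*Proof.* Choose $r$ disjoint groups of $n'=\lfloor n/r\rfloor$ summands, with averages $y_1,\dots,y_r$. Let $M=Q_r[y_1\otimes\dots\otimes y_r]$, a $k\times k$ matrix. By exchangeability, $\mathbb E[M\nabla g(S)]=Q_r[Y_r(\nabla g)]$.

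By Lemma 1, the cumulant of $y_i$ of order $b\ge2$ has flattening norm at most $w_b=(b-1)!\,\kappa^{b-2}(n')^{1-b}$. Let $\ell=2\lceil N/r\rceil$, so that $\ell r\ge2N$ and $\sqrt{\ell/n'}\le3\rho$.

The product $(MM^T)^{\ell/2}$ has $\ell$ factors, each linear in every $y_i$. The $y_i$ are independent and centered. The moment–cumulant formula therefore writes its expectation as a sum over tuples $(\pi_1,\dots,\pi_r)$ of partitions of $\{1,\dots,\ell\}$ without singletons. In each term, a part $B\in\pi_i$ joins the $y_i$-indices of the factors in $B$ through one cumulant tensor.

Each term is a composition of linear maps, which we read from right to left.

- A copy of $Q_r$ takes one matrix index as an input and returns the other as an output.
- Its $y_i$-index is an output if this copy is the first one reached in its part of $\pi_i$. Otherwise that index is an input.
- Each such output is passed at once to the cumulant tensor of its part $B$, viewed as a map $\mathbb R^k\to(\mathbb R^k)^{\otimes(|B|-1)}$. The resulting indices are carried along until the other copies in $B$ use them.

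Up to reordering of indices, every step is a flattening tensored with an identity. Hence

$$\big\|\mathbb E(MM^T)^{\ell/2}\big\|\le(6\kappa)^{r\ell}\,m_\ell^{\,r},\qquad m_\ell=\sum_\pi\prod_{B\in\pi}w_{|B|}.$$

By the exponential formula, for $0<t\le n'/(2\kappa)$,

$$\frac{m_\ell t^\ell}{\ell!}\le\exp\Big(\sum_{b\ge2}\frac{w_bt^b}{b!}\Big)\le e^{t^2/n'}.$$

The choice $t=\sqrt{\ell n'}$ is admissible and gives $m_\ell\le(3e\rho)^\ell$. Therefore

$$\big\|\mathbb E(MM^T)^{\ell/2}\big\|\le(18e\kappa\rho)^{\ell r}\le20^{-\ell r}.$$

Let $M_r'$ be the part of the singular value decomposition of $M$ with singular values at most $5^{-r}$, and let $M_r''=M-M_r'$. Then $M_r''M_r''^T\preceq5^{r(\ell-2)}(MM^T)^{\ell/2}$. Its expectation is at most $5^{-2r}4^{-\ell r}I\preceq5^{-2r}e^{-2N}I$. □

### A.5. Conclusion of the Proof

Set $\tau=I+\sum_{1\le r<N}M_r'$, so that $\|\tau-I\|\le1/4$. Given $g\in\mathcal G$, take $P$ from Lemma 3 and let $h=g-P$. Since $Y_1(g)=Y_1(P)$, identity (7) and Lemma 5 give

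$$Y_1(g)-\mathbb E[\tau\nabla g(S)]=\sum_{1\le r<N}\mathbb E[M_r''\nabla g(S)]-\sum_{r<N}Q_r[Y_r(\nabla h)].$$

The first sum has norm at most $e^{-N}\|\nabla g(S)\|_2$, by Cauchy–Schwarz in each direction. For the second, use Lemmas 2 and 4 together with

$$\|h(S)\|_2\le3\cdot12^N\|g(S)\|_2,\qquad\|\nabla h(S)\|_2\le\|\nabla g(S)\|_2+2\cdot12^N\rho\|g(S)\|_2.$$

Since $12\cdot17\kappa\rho<1/e$ and $n/\kappa^2\ge10^6N$, we obtain

$$\big|\mathbb E[X_1g(S)]-\mathbb E[\tau\nabla g(S)]\big|\le Ce^{-N}\big(\rho\|g(S)\|_2+\|\nabla g(S)\|_2\big).$$

Apply this to $g(\cdot/\sqrt n)$ and multiply by $\sqrt n$. By exchangeability, $\sqrt n\,\mathbb E[X_1g(W)]=\mathbb E[Wg(W)]$. The resulting constant is at most $C\sqrt Ne^{-N}\le Ce^{-cn/\kappa^2}$. □

## B. Proof of Theorem 1

Let $n=\lfloor m/3\rfloor$, and choose $n_1,n_2,n_3\in\{n,n+1\}$ with sum $m$. Let $\delta=Ce^{-cn/\kappa^2}$ be the bound in Theorem 3, and let $\varepsilon=\sqrt\delta$. If $n<10$ or $\delta\ge1$, independent sampling satisfies the theorem with a larger $C$. Assume otherwise.

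**Smoothing.** For one block, take $W$ and $\tau$ from Theorem 3. Let $W'=W+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector. The density $\pi$ of $W'$ is smooth and positive. The function $\bar\tau(w)=\mathbb E[\tau\mid W'=w]$ is a ratio of Gaussian convolutions, so it is smooth, and $\|\bar\tau-I\|\le1/4$. Define a smooth vector field $b$ by

$$b_a(w)=w_a+\frac1{\pi(w)}\sum_j\partial_j(\bar\tau_{aj}\pi)(w).$$

For $g\in C_c^\infty$, put $G(w)=\mathbb Eg(w+\varepsilon Z)$. Integration by parts gives

$$\begin{aligned}\mathbb E[b(W')g(W')]&=\mathbb E[W'g(W')-\bar\tau(W')\nabla g(W')]\\&=\mathbb E[WG(W)-\tau\nabla G(W)]+\varepsilon\,\mathbb E[Zg(W')].\end{aligned}\tag{12}$$

By Jensen's inequality, $\|G(W)\|_2\le\|g(W')\|_2$. Since $\nabla G(w)=\varepsilon^{-1}\mathbb E[Zg(w+\varepsilon Z)]$, Bessel's inequality gives $\|\nabla G(W)\|_2\le\varepsilon^{-1}\|g(W')\|_2$. So (12) has norm at most $(\delta+\delta/\varepsilon+\varepsilon)\|g(W')\|_2$. By duality,

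$$\|z\cdot b(W')\|_2\le3\varepsilon\qquad\text{for every unit vector }z.\tag{13}$$

**One diffusion per block.** Carry this out for each block $i$, indicated by a superscript. Let $\nu_i$ be the law of $\sqrt{n_i}\,W'^{(i)}$, and put

$$A_i(x)=\frac{n_i}2\big(\bar\tau^{(i)}+\bar\tau^{(i)T}\big)(x/\sqrt{n_i}),\qquad B_i(x)=\sqrt{n_i}\,b^{(i)}(x/\sqrt{n_i}).$$

Since $n\ge10$, we have $\|A_i-nI\|\le(n+1)/4+1\le3n/8$. Apply the first line of (12) to the partial derivatives of a test function and sum over coordinates. This gives $\int\mathcal L_iu\,d\nu_i=0$ for all $u\in C_c^\infty$, where

$$\mathcal L_iu=\langle A_i,\nabla^2u\rangle-(x-B_i(x))\cdot\nabla u.$$

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous curve of probability measures solving a Fokker–Planck equation, with coefficients integrable along the curve, is the family of marginals of a solution to the martingale problem. The constant curve $\nu_i$ qualifies by (13).

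The drift and $\sqrt{A_i}$ are smooth, so the associated stochastic differential equation has a unique solution up to explosion. It follows that the $\mathcal L_i$-diffusion started from $\nu_i$ does not explode and has law $\nu_i$ at all times.

**Coupling.** Let $\Gamma(x_1,x_2,x_3)$ be the matrix (2) formed from the $A_i(x_i)$. By (3), its kernel is the fixed subspace $\{z_1=z_2=z_3\}$, and it is positive definite on the orthogonal complement. Hence $\sqrt\Gamma$ is smooth and has the same kernel. Let $\xi$ be a Brownian motion in $\mathbb R^{3k}$. Starting from independent $T_i(0)\sim\nu_i$, solve

$$dT_i=-(T_i-B_i(T_i))\,dt+\big(\sqrt{2\Gamma(T_1,T_2,T_3)}\,d\xi\big)_i.$$

The martingale part of $T_i$ has quadratic variation $2A_i(T_i)\,dt$. By Lévy's characterization and uniqueness, $T_i$ is an $\mathcal L_i$-diffusion for as long as the joint solution exists. So there is no explosion, and $T_i(t)\sim\nu_i$ for every $t$.

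The three noises sum to zero, and therefore

$$\sum_iT_i(t)=e^{-t}\sum_iT_i(0)+\int_0^te^{-(t-s)}\sum_iB_i(T_i(s))\,ds.$$

Take $t=\log(1/\varepsilon)$. For a unit vector $z$ we have $\|z\cdot T_i(0)\|_2\le2\sqrt{n_i}$. By (13) and Minkowski's inequality,

$$\Big\|z\cdot\sum_iT_i(t)\Big\|_2\le5\varepsilon\sum_i\sqrt{n_i}.$$

**Recovering the samples.** For each block $i$, draw its $n_i$ points and its vector $Z$ from their conditional law given $\sqrt{n_i}\,W'^{(i)}=T_i(t)$. Because $T_i(t)\sim\nu_i$, each block is an i.i.d. sample from $p$. This defines $q$. Removing the three terms $\varepsilon\sqrt{n_i}\,Z$ gives

$$\Big\|z\cdot\sum_{j=1}^mX_j\Big\|_2\le6\varepsilon\sum_i\sqrt{n_i}\le6\varepsilon\sqrt{3m}.$$

Hence $R_q(f)\le108\,\delta\le Ce^{-cm/\kappa^2}$ for every nonconstant $f\in\mathcal F$. For any $f\in L^2(p)$, Cauchy–Schwarz over the blocks gives

$$\mathrm{Var}_q\Big[\sum_jf(x_j)\Big]\le3\sum_in_i\,\mathrm{Var}_p[f]=3m\,\mathrm{Var}_p[f].\qquad\square$$

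## C. Proofs of the Lower Bounds

*Proof of Proposition 1.* Write $x_i=U_i^Tz$, where $z$ is standard Gaussian and $U_i^TU_i=I_d$. Let $F=\sum_if(x_i)$. Then

$$M:=\mathbb E[(zz^T-I)F]=\sum_iU_iHU_i^T.$$

Projecting $F$ onto Hermite polynomials of degree two gives $\mathrm{Var}[F]\ge|M|^2/2$. The matrix $M$ has trace $m\operatorname{tr}H$ and rank at most $m\operatorname{rank}H$. Hence $|M|^2\ge m(\operatorname{tr}H)^2/\operatorname{rank}H$. Divide by $m^2$. □

*Proof of Theorem 2.* **Part 1.** Let $p$ be the standard exponential distribution, for which $C_P=4$. Choose $\alpha\in(0,1]$ with $2\alpha-\alpha^2=4/\kappa^2$, and let $f(x)=(x+\log\alpha)_+$. This function is 1-Lipschitz, with mean $\alpha$ and variance $2\alpha-\alpha^2$. Its span has condition number $\kappa$.

The function $t\mapsto(t-m\alpha)_+^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. For every antithetic $q$,

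$$\mathbb E\Big(\sum_if(x_i)-m\alpha\Big)^2\ge\sum_i\mathbb E\big(f(x_i)-m\alpha\big)_+^2=2m\alpha\,e^{-m\alpha}.$$

Thus $R_q(f)\ge e^{-m\alpha}\ge e^{-4m/\kappa^2}$.

**Part 2.** Let $\mu_3,\mu_4$ be the central moments of $f$, and let $S,S'$ be the centered sums over the two blocks. Then

$$m\mu_3=\mathbb E[S^3+S'^3]=\mathbb E[(S+S')(S^2-SS'+S'^2)].$$

A centered i.i.d. sum of $n$ terms has fourth moment at most $3n^2\mu_4$. Hence $\|S^2-SS'+S'^2\|_2\le\frac32\sqrt{3\mu_4}\,m$. Cauchy–Schwarz gives $\mathbb E(S+S')^2\ge4\mu_3^2/(27\mu_4)$, which is the claim.

**Part 3.** For $m=1$ the ratio equals 1. So there is a $t_0$ such that $\mathrm{Var}[f]\le t_0\,\mathrm{Lip}(f)^2$ for all bounded Lipschitz $f$ on all product powers. Let $A$ have $p^{\otimes j}(A)\ge1/2$, and take $f=\min(\mathrm{dist}(\cdot,A),r)$. This gives

$$p^{\otimes j}\big(\mathrm{dist}(\cdot,A)\ge r\big)\le2t_0/r^2.$$

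Gozlan et al. (2015) prove that $p$ satisfies a Poincaré inequality if, for some $r$, this probability is bounded by a constant below $1/2$, uniformly in $j$ and $A$. Taking $r$ large completes the proof. □
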